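# LOCATING LARGE VALUES OF MIXING GAUSSIAN SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the first $n$ terms of a stationary Gaussian sequence whose covariance tends to zero, at any rate and with any signs. We determine the largest fraction of the maximum that a sequential search can reach with $n^{o(1)}$ observations. It is given by a formula of Sudakov type, and it is approached by searches in which only the last site depends on the data. When the spectral measure is a sum of Salem measures with integrable weights, for instance when it has a density, we also determine the fraction reachable with $n^\gamma$ observations for each $0<\gamma<1$. Two rounds of observations are then optimal. A count conjectured by M. Lacey has the correct power of $n$ under his hypotheses, but can be too small by a power of $\log n$.

## 1. Introduction

Let $(X_j)$ be a centered stationary Gaussian sequence with unit variance and covariance $r_j=EX_0X_j$. Put $X_n^*=\max_{1\le j\le n}X_j$ and $a_n=(2\log n)^{1/2}$. A sequential search of length $v$ observes $X_{k_1},\dots,X_{k_v}$, each site $k_i\in\{1,\dots,n\}$ being chosen with knowledge of the covariance and of the earlier observations. Lengths that are not integers are rounded up. For $0<q<1$ let

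$$s(n,v,q)=\sup P\Big(\max_{i\le v}X_{k_i}\ge\sqrt q\,X_n^*\Big),\tag{1.1}$$

where the supremum is over all such searches. If $r_j\to0$, then $X_n^*/a_n\to1$ in probability, so blind observation of $n^{q+o(1)}$ consecutive sites succeeds. We ask how much of this cost the dependence can save.

Our first results need much less than stationarity. Call a sequence of centered Gaussian vectors $(X_1,\dots,X_n)$, with unit variances and with covariances that may depend on $n$, *mixing* if

$$\max_j\#\{k:|EX_jX_k|>\epsilon\}=n^{o(1)}\quad\text{for every }0<\epsilon<1.\tag{1.2}$$

Every stationary sequence with $r_j\to0$ is mixing. For $S\subset\{1,\dots,n\}$ and $0\le t\le1$, let

$$B(S,t)=\{j\le n:\operatorname{Var}E(X_j\mid X_k,\,k\in S)\ge t\}.$$

These are the sites at which $S$ explains a fraction $t$ of the variance. For $0<\gamma\le1$ define

$$\kappa_n(\gamma,t)=\max_{\#S\le\lceil n^\gamma\rceil}\frac{\log\#B(S,t)}{\log n},\qquad Q_n(\gamma)=\sup_{0\le t\le1}t\,\kappa_n(\gamma,t).\tag{1.3}$$

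Thus $\gamma\le\kappa_n(\gamma,t)\le1$. Finally let

$$q_*=\lim_{\gamma\downarrow0}\liminf_{n\to\infty}Q_n(\gamma),\qquad q^*=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}Q_n(\gamma).$$

(1.4) **Theorem.** *Assume (1.2).*

*(a) If $q<q_*$, then $s(n,v_n,q)\to1$ for some $v_n=n^{o(1)}$. All sites but the last can be fixed in advance.*

*(b) If $q>q_*$, then $\liminf_n s(n,n^\gamma,q)=0$ for some $\gamma>0$. If $q>q^*$, then $s(n,n^\gamma,q)\to0$ for some $\gamma>0$.*

The maximum of $n^\kappa$ independent Gaussian variables of variance $t$ is about $\sqrt{t\kappa}\,a_n$. So (1.3) uses a single scale, as Sudakov's minoration does. A sequential search can pass through many scales, concentrating at each one on the most promising sites, and one might expect its gains to add up as in Dudley's integral. The theorem says that under (1.2) they do not.

There is also a quantitative form. Suppose that $s(n,n^\gamma,q)$ stays bounded away from zero and that $\mu=\gamma(1+\epsilon^{-2})\le1$. Then, by (2.3) and (3.1) below, $n^\mu$ fixed observations and one more reach every fraction below $\sqrt q-\epsilon$ of the maximum, with probability tending to one.

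The same numbers decide when blind search has the optimal exponent.

(1.5) **Corollary.** *Assume (1.2). Then $s(n,n^\gamma,q)\to0$ for all $0<\gamma<q<1$ if and only if $\kappa_n(\gamma,t)\to\gamma$ for all $0<\gamma<1$ and $0<t\le1$.*

Under a condition on the spectrum we can treat every budget $n^\gamma$. Here we allow a stationary field on $\mathbb Z^\ell$, searched over a cube with $n$ sites. Call a probability measure on $\mathbb T^\ell$ *Salem of index* $d\in[0,1]$ if its support has upper box dimension at most $\ell d$, and its Fourier coefficients tend to zero and are $O(|j|^{-\ell d/2+\epsilon})$ for every $\epsilon>0$. Lebesgue measure has index $1$. For $\ell\ge2$, surface measure on a sphere, the spectrum of a monochromatic random wave, has index $1-1/\ell$.

Suppose that the spectral measure is a finite or countable sum

$$\sigma=\sum_if_i\sigma_i,\qquad 0\le f_i\in L^1(\sigma_i),\qquad\sigma_i\text{ Salem of index }d_i.\tag{1.6}$$

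Put $w(d)=\sum_{d_i\le d}\int f_i\,d\sigma_i$ and $d(t)=\min\{d\in[0,1]:w(d)\ge t\}$. With $\gamma/0=\infty$, let

$$b(\gamma,t)=\min\{1,\gamma/d(t)\},\qquad \Lambda(\gamma)=\sup_{0\le t\le1}\Big[\sqrt{t\,(b(\gamma,t)-\gamma)}+\sqrt{(1-t)\gamma}\Big].$$

(1.7) **Theorem.** *Assume (1.6), and let $0<\gamma<1$. If $\sqrt q<\Lambda(\gamma)$, then $s(n,n^\gamma,q)\to1$, and two rounds of observations suffice. If $\sqrt q>\Lambda(\gamma)$, then $s(n,n^\gamma,q)\to0$.*

If there is a spectral density, then $\Lambda(\gamma)=\sqrt\gamma$, so the cost is $n^{q+o(1)}$ however slowly $r_j$ decays. A single Salem measure of index $d$ gives $n^{qd+o(1)}$.

In both cases it is optimal to look for the maximum over $n^q$ neighboring sites. For mixtures this can be wasteful. On $\mathbb Z^2$, let a random wave carry one tenth of the variance, and let an independent field with a spectral density carry the rest. By (1.7), nearly reaching the maximum over a square of $n^q$ sites has cost exponent $9q/10$. The optimal exponent is $5q/8$, for $q\le4/5$.

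The search problem is due to Hajek [H], who showed that locating the exact maximum takes order $n/\log\log n$ observations when $r_j=a^j$. Lacey [L] obtained $n(\log n)^{-1/(2\alpha)+o(1)}$ when $r_j\sim aj^{-\alpha}$, $\alpha>1$. He used covering and packing by the sets $\{j:r_{i-j}>u\}$, which are essentially our $B(S,t)$ with $S$ a single site.

Lacey went on to ask whether a merely large value is much easier to find. For his covariances he conjectured, informally, that order $n^q(\log n)^{-(1/2-\delta)/\alpha}$ observations give a prescribed success probability in (1.1), for each $\delta>0$. By (1.7) this power of $n$ is best possible. Read literally, however, the conjecture is false.

(1.8) **Proposition.** *Suppose that $r_j=O(j^{-\alpha})$, $\alpha>1$, and that the spectral density is bounded away from zero. Then $s(n,v_n,q)\to0$ whenever*
$$v_n=o\big(n^q(\log n)^{(1-q)/2-1/(2\alpha)}\big).$$

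This applies to $r_j=(1+|j|)^{-\alpha}$, and rules out the conjectured count when $\delta<\alpha(1-q)/2$.

Two later papers are close to ours. Wüthrich, Schölkopf and Krause [WSK] proved that, for every centered Gaussian vector, $n^q$ observations reach in expectation a fraction $\sqrt q-o(1)$ of the expected maximum. They showed that this is sharp for independent variables, and noted that other covariances might allow far fewer observations. Addario-Berry and Maillard [AM] found the threshold between easy and hard levels in the continuous random energy model. That model is indexed by a tree, and their search accumulates its gains level by level.

Section 2 constructs the searches and Section 3 proves the converse statements. For a general mixing sequence and a fixed $\gamma>0$, the bounds (2.3) and (3.1) need not meet. Whether two rounds are optimal in that generality is left open.

Several tools are borrowed. Borell's inequality was brought to this problem in [L]. Lemma (2.4) is a greedy form of column subset selection; compare [DRVW]. The spectral estimate in the proof of (1.7) is a simple relative of the restriction inequalities for orthonormal functions in [FS]. The main steps are Lemmas (3.3) and (3.5). The first shows that the sites which look promising to any search are spread like a random set. The second reduces the possible outcomes of a search to polynomially many fixed designs, and is modeled on the container method of [KW], [BMS] and [ST].

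## 2. Sufficiency

Write $X_j=\langle g,x_j\rangle$, where $g$ is standard Gaussian in $\mathbb R^n$ and the $x_j$ are unit vectors. Let $P_V$ be the orthogonal projection onto a subspace $V$, and $P_S$ the projection onto the span of $\{x_k:k\in S\}$. Then
$$B(S,t)=\{j:|P_Sx_j|^2\ge t\}.$$
We assume (1.2) throughout. Constants $C$ do not depend on $n$.

(2.1) **Lemma.** *For each $\epsilon>0$, $\ \sup_{|z|\le1}\#\{k:|\langle z,x_k\rangle|>\epsilon\}\le n^{o(1)}$.*

*Proof.* By (1.2), the set in question has a subset $I$, of relative size $n^{-o(1)}$, on which all correlations between distinct sites are at most $\epsilon^2/2$ in absolute value. With suitable signs,
$$\epsilon^2(\#I)^2\le\Big|\sum_{k\in I}\pm x_k\Big|^2\le\#I+\tfrac12\epsilon^2(\#I)^2.$$
Hence $\#I\le2\epsilon^{-2}$. ∎

(2.2) **Lemma.** *Let $t,b\in[0,1]$, let $\#B\ge n^b$, and suppose that $|P_Vx_j|^2\ge t$ for $j\in B$. For each $\epsilon>0$,*
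$$P\Big(\max_{j\in B}\langle g,P_Vx_j\rangle\le(\sqrt{tb}-\epsilon)a_n\Big)\to0,$$
*uniformly in $t,b,B$ and $V$.*

*Proof.* Fix $\eta>0$. Since $\langle P_Vx_j,P_Vx_k\rangle=\langle P_Vx_j,x_k\rangle$, Lemma (2.1) gives a subset of $B$ of size at least $n^{b-o(1)}$ on which these inner products are at most $\eta$ for $j\ne k$. On this subset $|P_Vx_j-P_Vx_k|^2\ge2(t-\eta)$.

By the Sudakov–Fernique comparison with independent variables, the expected maximum is at least $(\sqrt{(t-\eta)^+b}-o(1))a_n$. By Borell's inequality, the maximum deviates from its mean by more than $y$ with probability at most $2e^{-y^2/2}$. (For both results see [AT], Chapter 2.) Now take $\eta$ small. ∎

Together with the union bound, this gives $X_n^*/a_n\to1$ in probability. So we may measure levels in units of $a_n$. Put

$$T_n(\gamma)=\sup_{0\le t\le1}\Big[\sqrt{t(\kappa_n(\gamma,t)-\gamma)}+\sqrt{(1-t)\gamma}\Big].$$

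(2.3) **Theorem.** *Let $0<\gamma\le1$ and $\epsilon>0$. There are searches that achieve the following with probability tending to one.*

*(a) After $\lceil n^\gamma\rceil$ fixed observations, one more finds a value above $(\sqrt{Q_n(\gamma)}-\epsilon)a_n$.*

*(b) Two rounds, each of at most $\lceil n^\gamma\rceil$ observations, find a value above $(T_n(\gamma)-\epsilon)a_n$.*

*Proof.* Choose $t$ within $o(1)$ of attaining the relevant supremum, and $S$ attaining $b=\kappa_n(\gamma,t)$. Observe $X$ on $S$. This reveals $Y_j=\langle g,P_Sx_j\rangle$ for all $j$, and $Z=X-Y$ is independent of the observations.

For (a), observe the site $k$ that maximizes $Y$ on $B(S,t)$. Lemma (2.2) bounds $Y_k$ from below, and $Z_k$ is conditionally centered with variance at most $1$.

For (b), we may ignore changes of $o(1)$ in variances and exponents, since all the expressions involved are uniformly continuous. Dividing $[t,1]$ into $\lceil\log n\rceil$ equal intervals, we find $t'\ge t$ and $n^{b-o(1)}$ sites with $\operatorname{Var}Y_j=t'+o(1)$. Put $\gamma'=\min\{\gamma,b(1-t')\}$. Split these sites into $n^{\gamma'-o(1)}$ groups of nearly equal size, and observe the maximizer of $Y$ in each group.

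By (2.2) and Markov's inequality, with probability tending to one at least half of the chosen sites have
$$Y_j\ge\big(\sqrt{t'(b-\gamma')}-\epsilon/3\big)a_n.$$
Condition on the first round, and apply (2.2) to $Z$ on these sites. We obtain a value above
$$\big(\sqrt{t'(b-\gamma')}+\sqrt{(1-t')\gamma'}-2\epsilon/3\big)a_n.$$

It remains to compare this sum of square roots with $\sqrt{t(b-\gamma)}+\sqrt{(1-t)\gamma}$. If $\gamma'=b(1-t')$, the sum equals $\sqrt b$, which is at least as large by Cauchy–Schwarz. Otherwise $\gamma'=\gamma$ and $t\le t'\le1-\gamma/b$, and the expression is increasing in $t$ on this range. ∎

Since $Q_n(\gamma)$ increases with $\gamma$, we have $\liminf_nQ_n(\gamma)\ge q_*$ for every $\gamma>0$. Letting $\gamma$ tend slowly to zero in (2.3)(a) proves (1.4)(a).

The next lemma supplies good designs. It will also be used in Section 3.

(2.4) **Lemma.** *Let $D\subset\{1,\dots,n\}$ be nonempty and let $L\ge1$. There is $S\subset D$ with $\#S\le L$ such that the residuals $z_j=x_j-P_Sx_j$ satisfy*
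$$\sum_{j\in D}\langle z_j,z_k\rangle^2\le\#D/L\qquad\text{for all }k\in D.$$

*Proof.* Start with $S$ empty. If the inequality fails at $k$, add $k$ to $S$. This decreases $\sum_{j\in D}|z_j|^2$ by $\sum_{j\in D}\langle z_j,z_k\rangle^2/|z_k|^2$, which exceeds $\#D/L$. The initial value is $\#D$, so there are at most $L$ steps. ∎

For any finite family of vectors $z_j$ in a real or complex Hilbert space, and any subspace $V$ of dimension at most $m$,

$$\Big(\sum_j|P_Vz_j|^2\Big)^2\le m\sum_{j,k}|\langle z_j,z_k\rangle|^2.\tag{2.5}$$

This is Cauchy–Schwarz for the Hilbert–Schmidt inner product of $P_V$ and $\sum_jz_j\otimes z_j$.

(2.6) **Lemma.** *Embed the $x_j$ isometrically in a real or complex Hilbert space. Suppose that $\dim U\le m$ and $|P_Ux_j|\ge c$ for all $j\in D$. For $0<\eta<1$ there is $S$ with $\#S\le4m\eta^{-4}$ such that $|P_Sx_j|\ge c-\eta$ for at least half of the $j\in D$.*

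*Proof.* Apply (2.4) with $L=4m\eta^{-4}$. By (2.5), $\sum_{j\in D}|P_Uz_j|^2\le\eta^2\#D/2$. Hence $|P_Uz_j|\le\eta$ on at least half of $D$. Finally, $|P_Ux_j|\le|P_Sx_j|+|P_Uz_j|$. ∎

*Proof of sufficiency in (1.7).* Approximating each $f_i$ in $L^1(\sigma_i)$ by trigonometric polynomials shows that $r_j\to0$. So (1.2) holds. Represent $x_j$ by $\chi_j(\theta)=e^{2\pi\mathrm i\,j\cdot\theta}$ in $L^2(\sigma)$.

Fix $0<t'<t\le1$ and $0<b<b(\gamma,t)$. There is a finite union $E$ of supports of measures $\sigma_i$ with $d_i\le d(t)$ such that $\sigma(E)>t'$. Let $D=\{1,\dots,R\}^\ell$, where $R=\lceil n^{b/\ell}\rceil$. Partition the torus into cubes of side $1/\lceil R/\eta\rceil$, and let $U$ be spanned by the indicators of the cubes that meet $E$. Then
$$\dim U\le n^{b\,d(t)+o(1)},\qquad b\,d(t)<\gamma.$$
For $j\in D$, the function $\chi_j$ varies by at most $C\eta$ on each cube, so $|P_U\chi_j|\ge\sigma(E)^{1/2}-C\eta$. For small $\eta$, Lemma (2.6) gives $\liminf_n\kappa_n(\gamma,t')\ge b$.

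It follows that $\liminf_nT_n(\gamma)\ge\Lambda(\gamma)$. The function $\Lambda$ is continuous, because
$$(\gamma'/\gamma)\,b(\gamma,t)\le b(\gamma',t)\le b(\gamma,t)\qquad\text{for }\gamma'<\gamma.$$
Apply (2.3)(b) with an exponent slightly smaller than $\gamma$. ∎

We close this section with an example showing that the dimension of the spectrum does not determine $q_*$. If $\sigma$ is Salem of index $d\in(0,1)$, then $q_*=0$ by (1.7). We construct another spectrum of dimension $d$ with $q_*\ge1-d$.

We need a symmetric Salem measure $\sigma_0$ of index $0$ on $\mathbb T$. If a measure on $[0,1]$ gives each interval $I$ mass $O(h(|I|))$, with $h$ concave, then its Brownian image almost surely has Fourier transform $O((h(\xi^{-2})\log|\xi|)^{1/2})$; see [K], Chapter 17. Apply this to a Cantor measure of box dimension zero with $h(x)=(\log1/x)^{-2}$ near zero. Reduce the image modulo $1$ and symmetrize it.

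Let $E$ be the set of positive integers $i$ for which the fractional part of $\sqrt i$ is less than $d$. It has density $d$. Let $\nu$ be the law of $\sum_{i\in E}\pm2^{-i}$ with independent fair signs, and put $\sigma=\nu*\sigma_0$. Then $r_j\to0$, the support of $\sigma$ has box dimension $d$, and $\sigma(I)\le|I|^{d-o(1)}$.

The set $F$ of $i\ge i_0$ with $E\cap(i,i+i^{1/4}]=\emptyset$ has density $1-d$. So $n^{1-d+o(1)}$ integers $j\le n$ are sums of distinct powers $2^i$, $i\in F$. For such $j$ and $\theta\in\operatorname{supp}\nu$, the number $j\theta$ is within $\sum_{i\ge i_0}2^{1-i^{1/4}}$ of an integer.

Represent $x_j$ by $\chi_j(\theta)\chi_j(\theta_0)$ in $L^2(\nu\otimes\sigma_0)$. For large $i_0$ it is close to $\chi_j(\theta_0)$. As in the last proof, these functions are uniformly close to a subspace of dimension $n^{o(1)}$. Lemma (2.6) now gives $q_*\ge1-d$.

## 3. Necessity

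We continue to assume (1.2). The general bound is the following.

(3.1) **Theorem.** *Let $0<\gamma<\mu\le1$ and $\epsilon>0$. Uniformly over searches of length $n^\gamma$,*
$$P\Big(\max_iX_{k_i}\ge\Big(\sqrt{Q_n(\mu)}+\sqrt{\gamma/(\mu-\gamma)}+\epsilon\Big)a_n\Big)\to0.$$

This implies (1.4)(b). Choose $\mu$ so that $\liminf_nQ_n(\mu)<q$, or $\limsup_nQ_n(\mu)<q$ for the second assertion. Then choose $\gamma$ and $\epsilon$ small.

We first put the search in continuous time. Fix a search of length $m=\lceil n^\gamma\rceil$. We may assume that it uses no extra randomness. Let $e_i$ be the unit vector that the Gram–Schmidt process produces from $x_{k_i}$, or zero if $x_{k_i}$ lies in the span of its predecessors. Given the earlier observations, $e_i$ is known, and $\langle g,e_i\rangle$ is standard normal when $e_i\ne0$.

Interpolating with independent Brownian bridges, we obtain a Brownian motion $W$ on $[0,m]$ with
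$$W(i)-W(i-1)=\langle g,e_i\rangle.$$
When $e_i=0$ we use an independent normal increment. Let $\mathcal F_s$ be the filtration of $W$, so that $e_i$ is $\mathcal F_{i-1}$-measurable. Put

$$M_j(s)=\int_0^s\langle e_{\lceil u\rceil},x_j\rangle\,dW(u),\qquad\Pi(s)=\int_0^se_{\lceil u\rceil}\otimes e_{\lceil u\rceil}\,du.$$

The $M_j$ are continuous martingales with $[M_j,M_k](s)=\langle\Pi(s)x_j,x_k\rangle$. Moreover $0\le\Pi(s)\le\Pi(m)=P_V$, where $V$ is the random span of the observed vectors. Given $\mathcal F_s$, the variable $X_j$ is normal with mean $M_j(s)$ and variance $1-[M_j](s)$.

Let $\tau_j(t)$ be the first time that $[M_j]$ equals $t$, or $\infty$ if there is none. If $\tau_j(t)<\infty$, then $|P_Vx_j|^2\ge t$. If $j$ is observed, then $\tau_j(1)<\infty$ and $M_j(\tau_j(1))=X_j$.

We use the exponential inequality for a continuous martingale $N$ with $N(0)=0$ ([RY], Chapter IV):

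$$P\big(N(m)\ge x,\ [N](m)\le y\big)\le e^{-x^2/2y},\qquad x\ge0,\ y>0.\tag{3.2}$$

For $0<t\le1$ and $0\le h\le1$, define the set of promising sites

$$A(t,h)=\big\{j:\tau_j(t)<\infty,\ M_j(\tau_j(t))\ge\sqrt{th}\,a_n\big\}.$$

By (3.2), $P(j\in A(t,h))\le n^{-h}$. The next lemma says that polynomially many fixed tests see no more concentration in $A(t,h)$ than in a random set of density $n^{-h}$.

(3.3) **Lemma.** *Fix $0<t\le1$ and $c,\delta>0$. Let $\Phi$ be a nonrandom family of at most $n^c$ functions $\phi:\{1,\dots,n\}\to[0,1]$. For large $n$, uniformly in $h$, $\Phi$ and the search, with probability at least $1-1/n$,*
$$\sum_{j\in A(t,h)}\phi(j)\le n^\delta\Big(1+n^{-h}\sum_j\phi(j)\Big)\qquad\text{for all }\phi\in\Phi.$$

*Proof.* Write $A=A(t,h)$ and $\tau_j=\tau_j(t)$. Fix an integer $p\ge2$ with $p\delta>c+3$, and put $\epsilon=t/p^2$. Call $j,k\in A$ *linked* if
$$|\langle\Pi(\tau_j)x_j,x_k\rangle|>\epsilon\quad\text{or}\quad|\langle\Pi(\tau_k)x_k,x_j\rangle|>\epsilon.$$
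Each site of $A$ is linked to itself. By (2.1), for each $j$ the first inequality holds for at most $\Delta=n^{o(1)}$ sites $k$, where $\Delta$ is not random.

Fix $\phi$ and put $G=\sum_{j\in A}\phi(j)$. Give a tuple $(j_1,\dots,j_p)$ the weight $\prod_i\phi(j_i)$. Call it *good* if it lies in $A^p$ and no two of its entries are linked. The linked ordered pairs have total weight at most $2\Delta G$. Hence the good tuples have total weight at least
$$G^p-p^2\Delta G^{p-1}.$$
If $G\ge n^\delta$ and $n$ is large, this is at least $G^p/2$.

Now fix a tuple, and let $N(s)=\sum_iM_{j_i}(s\wedge\tau_{j_i})$. When $\tau_j\le\tau_k\le m$, the stopped martingales with indices $j$ and $k$ have total covariation $\langle\Pi(\tau_j)x_j,x_k\rangle$. So, on the event that the tuple is good,
$$N(m)\ge p\sqrt{th}\,a_n,\qquad[N](m)\le pt+p^2\epsilon=(p+1)t.$$
By (3.2), this event has probability at most $n^{-hp^2/(p+1)}\le n^{1-ph}$.

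The expected weight of the good tuples is therefore at most $n\big(n^{-h}\sum_j\phi(j)\big)^p$. By Markov's inequality, the assertion fails for $\phi$ with probability at most $2n^{1-p\delta}$. Sum over $\Phi$. ∎

If few sites ever look promising, then the search finds no very large value.

(3.4) **Lemma.** *Let $\rho\ge0$, and let $h_n:[0,1]\to[0,1]$ be nonrandom. Suppose that $E\#A(t,h_n(t))\le n^{\rho+o(1)}$ for each fixed $t>0$, uniformly over searches. Put*
$$\lambda_n=\sup_{0\le t\le1}\Big[\sqrt{th_n(t)}+\sqrt{(1-t)\rho}\Big].$$
*Then $P(\max_iX_{k_i}\ge(\lambda_n+\epsilon)a_n)\to0$ for each $\epsilon>0$, uniformly over searches.*

*Proof.* Fix an integer $R$ and $\delta>0$. Put $t_i=i/R$ and $A_i=A(t_i,h_n(t_i))$. For $t\le t'$ and $c>0$, the conditional form of (3.2) gives, on $\{\tau_j(t)<\infty\}$,

$$P\Big(\tau_j(t')<\infty,\ M_j(\tau_j(t'))-M_j(\tau_j(t))>\sqrt{(t'-t)c}\,a_n\ \Big|\ \mathcal F_{\tau_j(t)}\Big)\le n^{-c}.$$

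First take $c=2$. With probability tending to one, no $M_j$ gains more than $\sqrt{2/R}\,a_n$ between two finite times $\tau_j(t_{i-1})$ and $\tau_j(t_i)$.

Next take $c=\rho+2\delta$. The event $\{j\in A_i\}$ belongs to $\mathcal F_{\tau_j(t_i)}$, and $E\#A_i\le n^{\rho+\delta}$ for large $n$. So, with probability tending to one, no observed $j\in A_i$ gains more than $\sqrt{(1-t_i)(\rho+2\delta)}\,a_n$ after time $\tau_j(t_i)$.

Work on these two events, and let $j$ be observed. If $j$ lies in none of $A_1,\dots,A_R$, then $X_j<\sqrt{h_n(1)}\,a_n\le\lambda_na_n$. Otherwise let $A_i$ be the first that contains it. Then

$$\frac{X_j}{a_n}\le\sqrt{t_{i-1}h_n(t_{i-1})}+\sqrt{2/R}+\sqrt{(1-t_i)(\rho+2\delta)}\le\lambda_n+\sqrt{2/R}+\sqrt{2\delta}.$$

Take $R$ large and $\delta$ small. ∎

We would like to apply (3.3) to the indicator of $\{j:|P_Vx_j|^2\ge t\}$. But $V$ depends on the data, and it can take about $n^m$ values. The next lemma, which is deterministic and does not use (1.2), replaces these by polynomially many fixed designs.

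(3.5) **Lemma.** *Let $0<\eta<1$, $m'=2m\eta^{-4}$ and $L>m'$. Put $H=\lfloor\log n/\log(L/m')\rfloor$. There is a family $\mathcal S$ of at most $(H+1)n^H$ subsets of $\{1,\dots,n\}$, each of size at most $L$, with the following property. For every subspace $V$ of dimension at most $m$, some subfamily $\mathcal S(V)$, with at most $(H+1)(m')^H$ members, satisfies*
$$|P_Vx_j|\le\eta+\max_{S\in\mathcal S(V)}|P_Sx_j|\qquad\text{for all }j.$$

*Proof.* We build a tree of nonempty sets with root $\{1,\dots,n\}$. At a node $D$, let $S(D)$ and the residuals $z_j$ be given by (2.4). The children of $D$ are the nonempty sets among

$$D_k=\{j\in D:\langle z_j,z_k\rangle^2\ge1/m'\},\qquad k\in D.$$

By (2.4), $\#D_k\le(m'/L)\#D$. So the tree has depth at most $H$, and at most $(H+1)n^H$ nodes. Let $\mathcal S$ consist of the sets $S(D)$.

Now fix $V$. Call $j\in D$ *exceptional at* $D$ if $|P_Vz_j|\ge\eta$. Let $I(D)$ be a maximal set of exceptional sites such that $\langle z_j,z_k\rangle^2<1/m'$ for all distinct $j,k\in I(D)$. Writing $\iota=\#I(D)$, we get from (2.5) that

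$$\eta^4\iota^2\le m\big(\iota+\iota^2/m'\big)=m\iota+\tfrac12\eta^4\iota^2.$$

Hence $\iota\le m'$. Every exceptional site lies in $D_k$ for some $k\in I(D)$. For sites outside $I(D)$ this follows from maximality. For $j\in I(D)$ it follows from $|z_j|^4\ge\eta^4\ge1/m'$.

Mark the root and, recursively, the children $D_k$, $k\in I(D)$, of each marked node $D$. At most $(H+1)(m')^H$ nodes are marked. Let $\mathcal S(V)$ consist of their sets $S(D)$.

Given $j$, take a deepest marked node $D$ containing it. Then $j$ is not exceptional at $D$, since otherwise it would lie in a marked child. Thus
$$|P_Vx_j|\le|P_{S(D)}x_j|+|P_Vz_j|\le|P_{S(D)}x_j|+\eta.\qquad∎$$

*Proof of (3.1).* Fix $0<\eta<1$, and apply (3.5) with $L=\lceil n^\mu\rceil$. For large $n$ we have $H\le1/(\mu-\gamma)$. Thus $\#\mathcal S$ is bounded by a power of $n$, and
$$\#\mathcal S(V)\le Cn^\rho,\qquad\rho=\gamma/(\mu-\gamma).$$

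Put $t_\eta=((\sqrt t-\eta)^+)^2$ and $h_n(t)=\kappa_n(\mu,t_\eta)$. Fix $t>0$. Each $j\in A(t,h_n(t))$ has $|P_Vx_j|^2\ge t$, and so lies in $B(S,t_\eta)$ for some $S\in\mathcal S(V)$.

Each set $B(S,t_\eta)$, $S\in\mathcal S$, has at most $n^{h_n(t)}$ elements. Apply (3.3) to the indicators of all these sets. With probability at least $1-1/n$, none of them contains more than $2n^\delta$ sites of $A(t,h_n(t))$. Therefore
$$E\#A(t,h_n(t))\le Cn^{\rho+\delta}+1$$
for every $\delta>0$ and large $n$.

So (3.4) applies. Since $\sqrt t\le\sqrt{t_\eta}+\eta$ and $h_n\le1$, it applies with $\lambda_n\le\sqrt{Q_n(\mu)}+\eta+\sqrt\rho$. Let $\eta$ tend to zero. ∎

*Proof of (1.5).* Suppose that $\kappa_n(\gamma,t)\to\gamma$ for every $t>0$. If $S$ is the set of observed sites, then $A(t,0)\subset B(S,t)$, which has at most $n^{\gamma+o(1)}$ elements. Apply (3.4) with $h_n=0$ and $\rho=\gamma$, so that $\lambda_n=\sqrt\gamma$.

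Conversely, suppose that $\kappa_n(\gamma,t)\ge\gamma+c$ along a subsequence, with $t,c>0$. Along it, for every $t'\le t$,
$$T_n(\gamma)\ge\sqrt{t'c}+\sqrt{(1-t')\gamma}.$$
The right side exceeds $\sqrt\gamma$ when $t'>0$ is small. By (2.3)(b), $s(n,n^{\gamma'},q)\to1$ along the subsequence for some $\gamma<\gamma'<q<1$. ∎

*Proof of necessity in (1.7).* Fix $\delta>0$, and put
$$h(t)=\min\{1,b(\gamma,t)+\delta\}-\gamma.$$
It is enough to show that $E\#A(t,h(t))\le n^{\gamma+o(1)}$ for each $t>0$. Indeed, (3.4) then applies with $\rho=\gamma$ and $\lambda_n\le\Lambda(\gamma)+\sqrt\delta$.

Write $A=A(t,h(t))$. If $h(t)=1-\gamma$, then $E\#A\le n\cdot n^{-h(t)}=n^\gamma$, as required. Otherwise put $b=b(\gamma,t)+\delta<1$ and $d=\gamma/b$. Then $0<d<d(t)\le1$, so $w(d)<t$.

Represent $x_j$ by $(\sqrt{f_i}\,\chi_j)_i$ in $\bigoplus_iL^2(\sigma_i)$. Trigonometric polynomials are dense in each $L^2(\sigma_i)$. We can therefore choose $0<\eta<1$ and polynomials $p_i$, zero except for finitely many $i$ with $d_i>d$, such that the vectors $y_j=(p_i\chi_j)_i$ satisfy

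$$|y_j|\le1,\qquad|x_j-y_j|\le\sqrt t-\eta.$$

These choices do not depend on $n$. The inner product $\langle y_j,y_k\rangle$ is a finite combination of shifted Fourier coefficients of measures $\sigma_i$ with $d_i>d$. Hence

$$|\langle y_j,y_k\rangle|^2\le C(1+|j-k|)^{-\ell d}.$$

Put $m'=2m\eta^{-4}$. Let $\phi_k(j)=|\langle y_j,y_k\rangle|^2$ when this number is at least $1/m'$, and $\phi_k(j)=0$ otherwise. Then $\phi_k$ is supported where $|j-k|^\ell\le Cm^{1/d}$, so

$$\sum_j\phi_k(j)\le Cm^{(1-d)/d}\le Cn^{b-\gamma}=Cn^{h(t)}.$$

Every $j\in A$ has $|P_Vx_j|\ge\sqrt t$, and hence $|P_Vy_j|\ge\eta$. By (2.5),

$$\eta^4(\#A)^2\le m\Big(\frac{(\#A)^2}{m'}+\#A\,\max_k\sum_{j\in A}\phi_k(j)\Big).$$

It follows that $\#A\le m'\max_k\sum_{j\in A}\phi_k(j)$. Apply (3.3) to the $n$ functions $\phi_k$. For each $\delta'>0$ and large $n$, it gives $\#A\le Cn^{\gamma+\delta'}$ with probability at least $1-1/n$. This proves the required bound on $E\#A$. ∎

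*Proof of (1.8).* Let $\psi$ be the standard normal tail. Construct the martingales $M_j$ as above for a search of length $m=v_n$, with set of observed sites $S$. Fix $y\ge2$, and let $\vartheta_j$ be the first time that
$$y^2\big(M_j^2+[M_j]\big)=1.$$
If $j\in S$, then $\vartheta_j\le m$. By optional stopping,

$$P(\vartheta_j\le m)\le2y^2E[M_j](\vartheta_j\wedge m)\le2E\min\{1,y^2|P_Sx_j|^2\}.$$

At time $\vartheta_j$ we have $M_j\le1/y$. So the conditional probability that $X_j\ge y$ is then at most $\psi(y-1/y)\le C\psi(y)$.

The lower bound on the spectral density bounds the inverse covariance matrix on $S$, and gives $|P_Sx_j|^2\le C\sum_{k\in S}r_{j-k}^2$. Summing over $j$, we obtain

$$P\Big(\max_{j\in S}X_j\ge y\Big)\le C\psi(y)\,v_n\sum_{j\in\mathbb Z}\min\{1,y^2r_j^2\}\le Cv_n\,y^{1/\alpha}\psi(y).$$

Fix $\lambda>0$ and define $z_n$ by $n\psi(z_n)=\lambda$. Since $r_j\log j\to0$, Theorem 4.3.3 of [LLR] gives $P(X_n^*\le z_n)\to e^{-\lambda}$. Now $e^{-z_n^2/2}$ is of order $z_n/n$. So, for $y=\sqrt q\,z_n$, the tail $\psi(y)$ is of order $n^{-q}(\log n)^{-(1-q)/2}$. Therefore

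$$s(n,v_n,q)\le e^{-\lambda}+o(1)+C_\lambda\,v_n\,n^{-q}(\log n)^{1/(2\alpha)-(1-q)/2}.$$

Let $n\to\infty$, and then $\lambda\to\infty$. ∎
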